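# Inferring trees from varifold distances: a sharp worst-case noise threshold for family-joining at small fixed bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentiation tree can be reconstructed from single-cell data by estimating path distances between cells and passing them to a tree inference algorithm. VeloTree does so with the squared varifold distance between cell histories and the family-joining algorithm. This dissimilarity is known to be asymptotically additive and continuous under deformations of the histories. In this article, we determine how much of this robustness reaches the inferred tree. We consider a large number $N$ of cells spread regularly over a smoothly embedded tree, a small bandwidth independent of $N$, and histories deformed by a small amount $\delta$ in $C^1$ norm. We prove that family-joining returns at most $1+CN\delta^2$ parallel copies of a given piece of a branch. Conversely, on every such tree and for every $0<\theta<1$, we construct data for which it returns at least $c(N\delta^2)^\theta$ copies of a piece of fixed length. The worst-case noise tolerance is therefore of order exactly $N^{-1/2}$. Finally, we show that the minimum spanning tree of the same matrix can fail when $\delta$ is of order $1/N$, while a coarser estimator tolerates a noise level independent of $N$.

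## 1 Introduction

Single-cell RNA sequencing observes each cell once, at an unknown stage of its development. RNA velocity adds an estimate of the direction in which the cell is moving. Integrating these directions backward assigns to each cell a curve, which we call its *history*. Two cells that made the same fate decisions for a long time should have histories that overlap for a long time.

### 1.1 From histories to trees

Maignant, Conrad and von Tycowicz [1, 2] turn this observation into a method, VeloTree. They compare histories by their squared varifold distance [3] and apply family-joining [4], a relative of neighbor-joining [5] that allows observations at internal nodes. For a fixed tree with a fixed set of nodes, and under three geometric assumptions, they prove that the dissimilarity becomes additive as the bandwidths tend to zero. They also note that it is continuous under $C^1$ deformations, and they expect the approach to resist noise better than minimum spanning trees.

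These results concern the matrix. They leave open what the algorithm returns when the bandwidth is fixed and the cells are numerous.

### 1.2 Guarantees for distance-based inference

Atteson [6] proved that neighbor-joining is exact when all errors in the matrix are below half the shortest edge length. Mihaescu, Levy and Pachter [7] proved that it recovers every edge longer than four times the largest error.

Guarantees of this form give no information in our setting. With $N$ equally spaced cells, every edge has length of order $1/N$, whereas the error caused by a fixed bandwidth does not decrease with $N$. Additivity itself is lost: without noise, adjacent cells have dissimilarity $O(N^{-2})$, so the sum of the dissimilarities along any path tends to zero.

### 1.3 Our results

We measure the error by the *width* of the inferred tree over a piece of a branch, which counts the parallel copies of that piece. For regular samples, small fixed bandwidth, large $N$ and small $\delta$, we show that the worst-case width satisfies
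$$c\,(N\delta^2)^\theta\ \le\ \text{width}\ \le\ 1+CN\delta^2\qquad\text{for every }0<\theta<1 .$$
The constants depend on the tree and the bandwidth, and $c$ also depends on $\theta$.

The guarantee of [1] can thus be improved considerably. It extends to the output of the algorithm at any prescribed resolution, with no need to shrink the bandwidth as $N$ grows. It also survives deformations of size $cN^{-1/2}$, far above the spacing between cells. However, it cannot be improved past that order. Translating every second history by $CN^{-1/2}$ already duplicates part of a branch.

Two ideas in the proofs are borrowed. The reading of the neighbor-joining criterion through the centroid of a Euclidean configuration appears in Layer and Rhodes [8]. The comparison of a selected pair with a pair on the lighter side of a split is standard in consistency proofs such as [7].

### 1.4 Organization of the article

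Section 2 recalls the dissimilarity and the algorithm. Section 3 introduces the tools of the analysis. Section 4 contains the upper and lower bounds, and Section 5 compares them with two spanning tree estimators. The lemmas are proved in Appendix A.

## 2 Background

### 2.1 Varifold distance between curves

An oriented curve $\gamma\subset\mathbb R^d$ with unit tangent $\vec t$ is represented by the measure $\mu_\gamma=\int_\gamma\delta_{(x,\vec t(x))}\,d\ell(x)$. As in the theory of [1], the two bandwidths are comparable: $\sigma_x=\sigma$ and $\sigma_t=\beta\sigma$, with $\beta>0$ fixed. We work in the Hilbert space $H$ defined by
$$\langle\delta_{(x,t)},\delta_{(x',t')}\rangle=\frac1\sigma\exp\Big(-\frac{|x-x'|^2}{\sigma^2}-\frac{|t-t'|^2}{\beta^2\sigma^2}\Big).$$
The factor $1/\sigma$ is a normalization and does not change the inferred tree.

We use two standard facts. First, the map $(x,t)\mapsto\delta_{(x,t)}\in H$ is smooth with bounded derivatives. Second, the squared norm of a compactly supported distribution on $\mathbb R^{2d}$ is the integral of the squared modulus of its Fourier transform against a Gaussian. It therefore vanishes only for the zero distribution.

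If $y_i\in H$ is the varifold of the history of cell $i$, the dissimilarity is $\Delta_{ij}=\|y_i-y_j\|^2$.

### 2.2 Family-joining

All cells are initially *active*. While $n>3$ cells are active, family-joining [4] forms the sums $R_i=\sum_k\Delta_{ik}$ over active cells and selects a pair of distinct active cells maximizing
$$F(i,j)=\frac{R_i+R_j-(n-2)\Delta_{ij}}{n}.$$
It then computes
$$\Lambda_i=\frac1{2(n-2)}\sum_{k\ne i,j}(\Delta_{ij}+\Delta_{ik}-\Delta_{jk}),$$
and $\Lambda_j$ symmetrically. If $\min(|\Lambda_i|,|\Lambda_j|)<\tau$, the two cells are joined by an edge. The one with the smaller value of $|\Lambda|$ is the *parent*, and the other, the *child*, is removed from the active set. Otherwise the cells are treated as siblings, by a rule that we will not need. The last three cells are connected among themselves.

As in [1], $\tau$ is one tenth of the mean dissimilarity, and the nodes of the output $\hat T$ are the cells. Ties may be broken arbitrarily.

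## 3 Methods

### 3.1 The backbone

Let $B$ be a finite metric tree with root $o$, embedded injectively in $\mathbb R^d$, $d\ge2$, so that each closed branch is a smooth regular curve. We call it the *backbone*. Nothing is assumed about the angles at its nodes.

Let $\gamma_x$ be the path from $o$ to $x\in B$, and put $v(x)=\mu_{\gamma_x}$. We measure lengths on $B$ with the element
$$dz=w\,d\ell,\qquad w=\sqrt{\pi/(1+\kappa^2/\beta^2)},$$
where $\kappa$ is the curvature. We write $D$ for the resulting path distance and $[x,x']$ for geodesics. Then
$$v(x)=\int_{\gamma_x}\psi(z)\,dz,\qquad \psi(z)=\frac{\delta_{(z,\vec t(z))}}{w(z)},\qquad K(z,z'):=\langle\psi(z),\psi(z')\rangle>0 .$$

### 3.2 Width of an inferred tree

An *arc* is a closed interval $J$ of positive length in the interior of a branch. Its *sides* are the two components of $B\setminus J$. Given cells $x_1,\dots,x_N\in B$ and a tree on these cells, a *crossing path* is a path of that tree from a cell on one side to a cell on the other.

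The *width* over $J$ is the least size of a set of cells of $J$ that meets every crossing path, and is infinite if there is no such set. A tree that follows the backbone has width one. A tree with $M$ vertex-disjoint crossing paths has width at least $M$.

### 3.3 Peeling

Let $\bar y$ be the mean of the active $y_k$, and put $g_i=\|y_i-\bar y\|^2$. Then $R_i/n-g_i$ does not depend on $i$. Up to a constant that does not depend on the pair,
$$F(i,j)=g_i+g_j-\Big(1-\frac2n\Big)\Delta_{ij}=2\langle y_i-\bar y,\,y_j-\bar y\rangle+\frac2n\Delta_{ij}.\tag{1}$$
Moreover $\Lambda_i^2-\Lambda_j^2=\Delta_{ij}(R_i-R_j)/(n-2)$, so the child is a member of the pair with the largest $g$.

We call *peeling* the algorithm that always joins the selected pair and removes such a member. We analyze peeling first, and then show that family-joining coincides with it.

## 4 Theoretical guarantees

### 4.1 Assumptions

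**Assumption 1 (regular sample).** For a constant $A\ge1$, every interval of a branch with length $\lambda\ge N^{-2/3}$ contains between $N\lambda/A$ and $AN\lambda$ cells.

For suitable $A$ and large $N$, this holds for *equally spaced* samples, in which each branch receives evenly placed cells in proportion to its length. By Chernoff's bound, it also holds with probability tending to one for independent cells whose density is bounded above and away from zero.

**Assumption 2 (deformed histories).** The history of cell $i$ is $\phi_i(\gamma_{x_i})$, where $\phi_i$ is a diffeomorphism with $\|\phi_i-\mathrm{id}\|_\infty+\|d\phi_i-I\|_\infty\le\delta$.

These are the deformations considered in [1, Section 2.1]. Since
$$\mu_{\phi(\gamma)}=\int_\gamma\delta_{(\phi(x),\ d\phi\,\vec t/|d\phi\,\vec t|)}\,|d\phi\,\vec t|\,d\ell,$$
we have, for $\delta\le1/2$,
$$\|y_i-v(x_i)\|\le C\delta.\tag{2}$$

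**Order of the constants.** We first fix $B$, $\beta$, $A$ and the arcs under discussion. "Small $\sigma$" means any $\sigma$ below a positive threshold that depends only on these data. The positive constants $c,C,\delta_0,N_0$, and those implicit in $O(\cdot)$, may also depend on $\sigma$ and on the family of deformations introduced below. They never depend on $N$, $\delta$ or the sample. Throughout, $N\ge N_0$ and $\delta\le\delta_0$.

For the lower bound, fix a branch and a path $\gamma$ from the root that traverses it. Consider deformations
$$\phi_u=\mathrm{id}+\sum_{a=1}^qu_aX_a,\qquad u\in\mathbb R^q,$$
where the $X_a$ are smooth bounded vector fields with bounded derivatives. The family is *transverse* if, for every $u\neq0$, the field $\sum u_aX_a$ either is nonzero at $o$ or fails to be tangent to $\gamma$ at points arbitrarily close to $o$.

Translations form a transverse family. For any $q$, so do the fields
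$$X_a(x)=\langle x-o,\vec t_0\rangle^{a-1}\,\vec n,\qquad a=1,\dots,q,\tag{3}$$
cut off smoothly away from $o$. Here $\vec t_0$ is the initial tangent of $\gamma$ and $\vec n$ is a unit vector orthogonal to it.

**Assumption 3 (mixed batches; lower bound only).** Cell $i$ is deformed by a member $\phi_{u_i}$ of a transverse family. The parameters lie in a set $U=U_1\cup\dots\cup U_M\subset\{|u|\le\delta_0\}$ with $M\ge2$ nonempty parts. For every point $x$ of the branch and every $u\in U$, some cell satisfies $D(x_i,x)+|u_i-u|\le\zeta$.

The cells whose parameters lie in the same part form a *batch*.

### 4.2 Results

**Theorem 1.** *Let $J$ be an arc and let $\sigma$ be small. Under Assumptions 1 and 2, the width of $\hat T$ over $J$ is at most $1+CN\delta^2$.*

**Theorem 2.** *Let $J_-$ and $J_+$ be disjoint arcs of one branch and let $\sigma$ be small. There is a constant $C$ with the following property. Under Assumptions 1 and 3, if the sets $U_1,\dots,U_M$ are at mutual distances at least $C\sqrt\zeta$, then $\hat T$ has $M$ vertex-disjoint crossing paths over one of the two arcs.*

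Two arcs are needed because the algorithm finishes somewhere on the backbone, and the copies may meet there.

Both theorems follow from four lemmas, which are proved in Appendix A.

**Lemma 1.** *Fix $r>0$. As $\sigma\to0$, the following hold with constants independent of $\sigma$.*

*(a) $\int_BK(z,z')\,dz'\le C$, and $K(z,z')\le e^{-c/\sigma^2}$ when $D(z,z')\ge r$.*

*(b) Uniformly over points $z$ at distance at least $r$ from the nodes, the integral of $K(z,\cdot)$ over either interval of length $r$ ending at $z$ tends to $1/2$.*

*(c) $K(z,z')\ge c/\sigma$ when $z,z'$ lie on one branch and $D(z,z')\le2\sigma$.*

*(d) $\|v(x)-v(x')\|^2\to D(x,x')$ uniformly on $B\times B$.*

Part (d) is a uniform version of [1, Proposition 1]. Together with (2), it allows us to assume, for any $\varepsilon>0$ chosen before $\sigma$, that
$$|\Delta_{ij}-D(x_i,x_j)|\le\varepsilon\quad\text{for all }i,j.\tag{4}$$

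The next lemma says that peeling moves along a branch as a narrow front, leaving no cell behind. A *gate* is an arc identified isometrically with $[-L',L]$, together with a number $\rho>0$ such that $L,L'\ge5\rho$. Let $s(x)$ be the point of the gate nearest to $x$, and put $s_i=s(x_i)$.

For a step that selects $\{i,j\}$, put $p=\min(s_i,s_j)$, and let $\bar v$ be the mean of $v(x_k)$ over active cells. Let $t^*$ be the first step at which $[x_i,x_j]$ meets $[-\rho,\rho]$. It exists because only three cells survive. At the start of every step $t\le t^*$, all cells of $[-\rho,\rho]$ are active, so
$$n\ge2\rho N/A.\tag{5}$$

**Lemma 2.** *Fix a gate and a small $\sigma$. Suppose that Assumptions 1 and 2 hold with $\delta\ge N^{-2/3}$. There are constants $r,C>0$ such that, with $\xi=C\delta$, every run of peeling satisfies the following, possibly after reversing the gate.*

*Each step $t\le t^*$ involves only cells with $s<-\rho$, or only cells with $s>L-3\rho/2$, or else is **sweeping**, meaning that $0<p\le L-3\rho/2$. Step $t^*$ is sweeping and has $p\le\rho$. At the start of a sweeping step:*

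*(i) every active cell has $s\le p+\xi$;*

*(ii) the function $G(z)=\|v(z)-\bar v\|^2$ satisfies $G'\ge2/3$ on $[p-r,p+r]$.*

**Lemma 3.** *Under Assumptions 1 and 2 and for small $\sigma$, every run of family-joining is a run of peeling.*

**Lemma 4.** *Fix $\sigma>0$, a branch with a transverse family, and a closed interval $I$ of that branch with $o\notin I$. Put $V(z,u)=\mu_{\phi_u(\gamma_z)}$. There are $c,c'>0$ such that*
$$\|V(z,u)-V(z',u')\|\ge c\,|u-u'|$$
*whenever $z,z'\in I$ and $D(z,z'),|u|,|u'|\le c'$.*

The mechanism is visible in (1). Near the front, deformations change the terms $g_i$ by $O(\delta)$, which only reorders nearby cells. The term that couples the two cells is $O(\delta^2)$. It is this second-order term that competes with the spacing $1/N$.

**Proof of Theorem 1.** We may assume $\delta\ge N^{-2/3}$. Indeed, for smaller deformations, the bound at $\delta=N^{-2/3}$ gives a width below two. Regard $J$ as a gate with $L=L'=5\rho$, and apply Lemmas 2 and 3.

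*Step 1: a window in which the centroid barely moves.* Put $\nu=C_1\xi$, with $C_1\ge8$ a large constant, and take $\delta_0$ so small that $\nu\le\min(r,\rho)$. The interval $[2\rho,3\rho]$ contains at least $\rho/(2\nu)$ disjoint windows $S=[z_0,z_0+\nu)$.

The *period* of a window runs from the first to the last sweeping step with $p\in[z_0+\xi,z_0+\nu-\xi)$. Such steps exist: by (i), a cell in the middle half of $S$ is removed before $t^*$, at a sweeping step with $p$ within $\xi$ of that cell.

Again by (i), a later sweeping step cannot exceed the position $p$ of an earlier one by more than $\xi$. The periods are therefore disjoint, and some window $S$ has a period of at most $2N\nu/\rho$ steps. By (5), each step moves $\bar y$ by $O(1/N)$. During this period, $\bar y$ thus stays within $O(\nu)$ of its initial value $\bar y^0$.

*Step 2: scores.* Give each cell $k$ of $S$ the score $e_k=\|y_k-\bar y^0\|^2$. We have
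$$g_k=e_k+2\langle y_k-\bar y^0,\ \bar y^0-\bar y\rangle+\|\bar y^0-\bar y\|^2,\qquad y_k=v(z_0)+O(\nu).$$
Hence, by (1), at each step $t$ of the period there is a number $f_t$ such that
$$|F(k,l)-e_k-e_l-f_t|\le E:=C\nu^2\tag{6}$$
for all pairs of active cells of $S$.

Let $G$ be the function of Lemma 2 at the start of the period. Then $G'\ge2/3$ on $S$, and $e_k=G(s_k)+O(\delta)$. The interval $[G(z_0+\nu/3),G(z_0+2\nu/3)]$ has length at least $2\nu/9$. It therefore contains at least $c/\nu$ disjoint bands $(\lambda,\lambda+2E]$. Since $S$ holds at most $AN\nu$ cells, one band contains the scores of at most $CN\nu^2$ cells. Call this set of cells $\mathcal C_0$.

Let $\mathcal C_+$ consist of the cells of $S$ with scores above this band, together with all cells having $s\ge z_0+\nu$. Let $\mathcal C_-$ consist of the remaining cells. If $C_1$ is large enough, then
$$\mathcal C_+\subset\{s>z_0+\nu/4\},\qquad\mathcal C_-\subset\{s<z_0+3\nu/4\}.$$

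*Step 3: edges that jump over the band.* No cell of $\mathcal C_+$ is active at step $t^*$. An edge between $k\in\mathcal C_+$ and $l\in\mathcal C_-$ is therefore created earlier, and necessarily at a sweeping step. By (i),
$$z_0+\nu/4-\xi<p<z_0+3\nu/4 .$$
So this step belongs to the period, and $l$ and all active cells of $\mathcal C_+$ lie in $S$.

If $\mathcal C_+$ had a second active cell $k'$, then $e_{k'}-e_l>2E$, and (6) would give $F(k,k')>F(k,l)$. This contradicts the selection rule. Hence all edges between $\mathcal C_+$ and $\mathcal C_-$, if there are any, are incident to a single cell of $S$, namely the last survivor of $\mathcal C_+$.

The cells on the two sides of $J$ belong to $\mathcal C_+$ and $\mathcal C_-$ respectively. Every crossing path thus meets $\mathcal C_0$ or this one cell. Since $\nu=O(\delta)$, the theorem follows. ∎

**Proof of Theorem 2.** Choose a gate such that one arc lies in $[-L'+2\rho,-2\rho]$ and the other in $[2\rho,L-2\rho]$. Apply Lemmas 2 and 3 with $\delta$ a fixed multiple of $\delta_0$, so that $\xi=O(\delta_0)$. We shrink $\delta_0$ as needed. The separation hypothesis with $C\ge2$ gives $\zeta\le\delta_0^2$.

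*Step 1: cells that cannot be removed.* Consider a sweeping step, and let $j$ be either member of the selected pair. On $[p,p+\xi]\times\{|u|\le\delta_0\}$, define
$$g(z,u)=\|V(z,u)-\bar y\|^2,\qquad F_j(z,u)=g(z,u)-\Big(1-\frac2n\Big)\|V(z,u)-y_j\|^2 .$$
The map $V$ is smooth, and $\|V(z,u)-y_j\|=O(\delta_0)$. By (ii), both functions have $z$-derivative $G'(z)+O(\delta_0)\ge1/2$. Their $u$-gradients are bounded by a constant $Q/2$.

Say that a cell $k$ *dominates* a cell $i$ if $s_k-s_i>Q|u_k-u_i|$. Suppose that the selected pair is $\{i,j\}$ and that an active cell $k$ dominates $i$. By (i), $s_k\in[p,p+\xi]$. If $k\ne j$, then $F(k,j)>F(i,j)$, which is impossible. If $k=j$, then $g_j>g_i$, so $j$ is the child. Thus a sweeping step never removes a cell that is dominated by an active cell.

*Step 2: edges stay inside batches.* Let $3\rho/2\le s_i\le L-3\rho/2$. By Lemma 2, cell $i$ is removed at a sweeping step before $t^*$. Let $j$ be its parent, so that $g_j\le g_i$.

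Assumption 3 provides a cell $l$ with
$$|s_l-s_i+(Q+2)\zeta|+|u_l-u_i|\le\zeta .$$
Then $i$ dominates $l$, and $0<s_l<s_i$. Up to time $t^*$, only a sweeping step can remove $l$, so by Step 1 it is still active. Since $\|y_l-y_i\|=O(\zeta)$, the inequality $F(i,j)\ge F(i,l)$ gives
$$\Big(1-\frac2n\Big)\Delta_{ij}\le g_j-g_l+\Delta_{il}\le g_i-g_l+\Delta_{il}=O(\zeta).$$
As $|s_i-s_j|\le\xi$, Lemma 4 yields $|u_i-u_j|=O(\sqrt\zeta)$. If the constant in the theorem is large enough, $i$ and $j$ belong to the same batch.

*Step 3: the paths.* In each batch, start from a cell within $\zeta$ of $L-7\rho/4$ and pass repeatedly to the parent. All later cells of this chain are active when the first one is removed. By (i), they satisfy
$$s\le L-7\rho/4+\zeta+\xi\le L-3\rho/2 .$$
By Step 2, the chain stays in its batch up to and including its first cell with $s<3\rho/2$. We obtain $M$ disjoint paths, each crossing the arc contained in $[2\rho,L-2\rho]$. ∎

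We now draw three consequences. The first shows that the exponent in Theorem 1 is optimal on every backbone.

**Corollary 1.** *Take equally spaced cells, a small $\sigma$, and disjoint arcs $J_\pm$ of one branch. Let $\mathcal W(N,\delta)$ be the largest width over $J_-$ or $J_+$ that deformations of size at most $\delta$ can produce. For each $0<\theta<1$, with constants allowed to depend on $\theta$,*
$$c\,(N\delta^2)^\theta\le\mathcal W(N,\delta)\le1+CN\delta^2 .$$
*Moreover, translating every second history along the branch by any vector $u$ with $CN^{-1/2}\le|u|\le\delta_0$ gives width at least two over one of the arcs.*

*Proof.* The upper bound is Theorem 1. For the lower bound, use the family (3) with $q/(q+2)\ge\theta$. Choose $M$ grid points in the ball of radius $c\delta$ of $\mathbb R^q$, at mutual distances at least $c'\delta M^{-1/q}$. Assign them cyclically along each branch, so that $\zeta=O(M/N)$.

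Theorem 2 applies when $\delta M^{-1/q}\ge C\sqrt{M/N}$, that is, for $2\le M\le c(N\delta^2)^{q/(q+2)}$. If there is no such $M$, the claim follows from $\mathcal W\ge1$ after decreasing $c$. The last statement is Theorem 2 with $U=\{0,u\}$ and $\zeta=O(1/N)$. ∎

Below the threshold, the whole backbone is recovered at any prescribed resolution.

**Corollary 2.** *Fix $\eta>0$ and let $\sigma$ be small, depending on $\eta$. Suppose that Assumptions 1 and 2 hold with $\delta\le cN^{-1/2}$. Then, for all $i,j$, the set of cells on the path from $i$ to $j$ in $\hat T$ is within Hausdorff distance $\eta$ of $[x_i,x_j]$.*

*Proof.* Choose finitely many arcs so that every geodesic of length $\eta$ contains one in its interior. By Theorem 1, all of them have width one when $c$ is small. Hence every piece of $[x_i,x_j]$ of length $\eta$ contains a cell of the path.

Suppose that the path visits a cell $k$ at distance more than $\eta$ from $[x_i,x_j]$. One of the arcs then has $k$ on one side and both $i$ and $j$ on the other. The path would visit the separating cell of this arc twice, which is impossible. ∎

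At a fixed noise level, on the other hand, adding cells can make the method fail.

**Corollary 3.** *Let the cells be independent, with a common density bounded above and away from zero, and let $\sigma$ be small. Draw the parameters $u_i$ of a transverse family independently of each other and of the cells, from a fixed law with disconnected support in $\{|u|\le\delta_0\}$. With probability tending to one as $N\to\infty$, the width over $J_-$ or $J_+$ is at least two.*

*Proof.* The support splits into two nonempty compact sets at positive distance. Fix $\zeta$ small enough for Theorem 2. By Chernoff's bound and compactness, Assumptions 1 and 3 hold with probability tending to one. ∎

This includes two randomly assigned batches that differ by an arbitrarily small fixed translation.

## 5 Comparison with spanning trees

### 5.1 The minimum spanning tree

**Proposition 1.** *Fix $\sigma>0$ and an arc $J$ of a branch ending at a leaf other than $o$. Take equally spaced cells, and translate every second history along this branch by $u$, where $C/N\le|u|\le\delta_0$. Then every minimum spanning tree of $\Delta$ has width at least two over $J$.*

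*Proof.* Translations act isometrically on $H$, so consecutive cells of one batch are at distance $O(1/N)$ in $H$. Paths in a minimum spanning tree minimize the longest edge. The tree path between two cells of one batch on this branch therefore uses only edges of length $O(1/N)$ in $H$.

For such an edge $\{i,j\}$, (2) gives $\|v(x_i)-v(x_j)\|=O(\delta_0+1/N)$. The map $v$ is continuous and injective on the compact set $B$. Hence $D(x_i,x_j)$ is as small as we wish, for suitable $\delta_0$ and $N_0$.

Apply Lemma 4 on an interval running from slightly before $J$ to the leaf. If $C$ is large, such an edge cannot change batch when it has an endpoint in $J$ or beyond it. In each batch, follow the tree path from a cell beyond $J$ to a cell before $J$, and stop at the first cell on the root side. This gives two disjoint crossing paths. ∎

Throughout the range $C/N\le\delta\le cN^{-1/2}$, family-joining therefore succeeds for all deformations, while the minimum spanning tree can fail. In this model, this confirms the expectation stated in [1].

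### 5.2 A coarser estimator

The matrix still determines the backbone approximately well above the threshold. To see this, we use the familiar device of building a spanning tree on cluster representatives, as in Slingshot [9].

**Proposition 2.** *Assume (4), and that every point of $B$ is within $\varepsilon$ of a cell. Choose a maximal set $\mathcal N$ of cells with pairwise dissimilarities above $4\varepsilon$. Build a minimum spanning tree on $\mathcal N$, and attach every other cell to its least dissimilar member of $\mathcal N$. The resulting tree has width one over every arc longer than $24\varepsilon$.*

*Proof.* In the distance $D$, members of $\mathcal N$ are more than $3\varepsilon$ apart, and every other cell is within $5\varepsilon$ of its attachment. Some $k\in\mathcal N$ therefore lies within $6\varepsilon$ of the midpoint of the arc.

If $x_k$ separates two members $a,b$ of $\mathcal N$, then (4) gives $\Delta_{ab}>\max(\Delta_{ak},\Delta_{kb})$. So $\{a,b\}$ is not an edge of the tree. A cell outside the arc either belongs to $\mathcal N$ or is attached on its own side of $x_k$. Every crossing path thus passes through $k$. ∎

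By (4), this estimator tolerates deformations of a size independent of $N$. In exchange, it does not order cells below the scale $\varepsilon$.

## 6 Conclusion

In this article, we analyzed the last two steps of VeloTree at a small bandwidth that does not depend on the number of cells. For regular samples, the worst-case tolerance to deformations is of order $N^{-1/2}$. Beyond it, the worst-case number of copies of a piece of a branch grows like $N\delta^2$, up to an arbitrarily small loss in the exponent. Proposition 2 shows that this limit comes from the inference step.

The results have three restrictions. We model the histories directly, as in the theory of [1], and do not analyze the estimation and integration of velocities. Our constants are not explicit, and the large bandwidths used in the experiments of [1] are not covered. Finally, the lower bounds use separated batches. Whether independent deformations with a connected support also produce long spurious branches remains open.

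## Appendix A Proofs

**Proof of Lemma 1.** Each branch is bi-Lipschitz to an interval. A Euclidean ball of radius $\lambda$ therefore contains backbone length $O(\lambda)$, which gives the first bound in (a). By injectivity and compactness, $D(z,z')\ge r$ implies a positive lower bound on $|z-z'|$, which gives the second. Part (c) holds because position and tangent are Lipschitz on each branch.

For (b), place $z'$ at arc length $\sigma\lambda$ from $z$. The exponential in the kernel tends to $\exp(-\lambda^2(1+\kappa(z)^2/\beta^2))$, uniformly in $z$, and is dominated by $e^{-c\lambda^2}$. The one-sided integral thus tends to
$$\frac1{w(z)}\int_0^\infty e^{-\lambda^2(1+\kappa(z)^2/\beta^2)}\,d\lambda=\frac12 .$$

For (d), put $\chi=1_{\gamma_x}-1_{\gamma_{x'}}$. Then
$$\|v(x)-v(x')\|^2=\iint\chi(z)K(z,z')\chi(z')\,dz\,dz',\qquad D(x,x')=\int\chi^2\,dz .$$
By (a) and (b), the inner integral equals $\chi(z)+o(1)$, uniformly at points at distance more than $r$ from $x$, $x'$ and the nodes. The other points have total length $O(r)$, and they contribute $O(r)$ by (a). Let $\sigma\to0$ and then $r\to0$. ∎

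**Proof of Lemma 2.** Set
$$c_0=\frac{\rho^2}{4A(L+L')},\qquad r=\frac{\rho}{200A^2},\qquad\varepsilon=\frac{c_0r}6<\frac{\rho^2}{20A},$$
and assume (4). We consider only steps $t\le t^*$.

*Step 1: comparison with the tree metric.* Let $f(z)$ be the mean of $D(z,x_k)$ over active cells, and put
$$F_0(i,j)=f(x_i)+f(x_j)-D(x_i,x_j).$$
For large $N$, (4) and (5) give $|F-F_0|\le4\varepsilon$, with $F$ as in Section 2.2. Since $f$ is 1-Lipschitz, $F_0(i,j)\le2f(z)$ for all $z\in[x_i,x_j]$.

Call an interior point $z'$ of the gate a *comparison point* if $z'=\pm\rho$, or if some component of $B\setminus\{z'\}$ contains between $2$ and $n/2$ active cells. We claim that some active pair then has $F_0\ge2f(z')-\varepsilon$.

For $z'=\pm\rho$, take two cells of $[-\rho,\rho]$ within $N^{-2/3}$ of $z'$. In the other case, choose active cells $a,b$ in that component such that the last common point $z''$ of $[z',x_a]$ and $[z',x_b]$ is as far from $z'$ as possible. At most half of the active cells lie ahead along $[z',z'']$, so $f(z'')\ge f(z')$. By maximality, the geodesic to $x_a$ from any other active cell passes through $z''$, and likewise for $x_b$. Hence
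$$F_0(a,b)=2f(z'')-2D(x_a,x_b)/n,$$
which proves the claim.

It follows that the selected pair satisfies
$$f(z)\ge f(z')-5\varepsilon\quad\text{for all }z\in[x_i,x_j]\text{ and all comparison points }z'.\tag{7}$$

On the gate, $f$ has right derivative $1-2m(z)$, where $m(z)$ is the fraction of active cells with $s>z$. All cells of $[-\rho,\rho]$ are active, so Assumption 1 gives
$$f(\rho)+f(-\rho)-2f(0)=2\int_0^\rho\big(m(-z)-m(z)\big)\,dz\ge\rho^2/A>10\varepsilon .$$
By (7), the selected geodesic avoids $0$. Orient the gate so that the pair selected at $t^*$ lies on the positive side. Then $0<p\le\rho$ at that step. Every earlier step involves only cells with $s<-\rho$ or only cells with $s>\rho$. This proves the classification of the steps.

*Step 2: coarse localization.* Call a step *inner* if $0<p\le L-\rho$. Fix an inner step, with the pair labeled so that $s_i=p$.

On $[-\rho,p]$ we have $f'\le1-2m(p)$. On $[-\rho,-\rho/2]$ this bound improves by $\rho/A$. Applying (7) with $z=p$ and $z'=-\rho$ gives
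$$-5\varepsilon\le(p+\rho)\big(1-2m(p)\big)-\frac{\rho^2}{2A}.$$
Thus $1-2m(p)\ge c_0$, and so $f(p+r)\ge f(p)+6\varepsilon$. By (7), $p+r$ is not a comparison point. Since $m(p+r)<1/2$, at most one active cell has $s>p+r$. By Assumption 1 and (5),
$$m(z)\le\frac{3ArN+1}{n}\le\frac1{100}\qquad\text{for }z\ge p-2r.\tag{8}$$

Let $b$ and $a$ be active cells with the largest and second largest values of $s$, and put $\alpha=s_a$. We have shown that $p\le\alpha\le p+r$.

*Step 3: monotonicity.* Put $\Gamma(x,x')=\langle v(x)-\bar v,\ v(x')-\bar v\rangle$. We can write $v(x')-\bar v=\int\chi\psi\,dz$ with $|\chi|\le1$. On the gate,
$$v'=\pm\psi,\qquad\chi(z')=\pm\big(1_{\{z'<s(x')\}}-m(z')\big).$$
The two signs agree and depend only on the side containing the root. By Lemma 1(a), for $z\in[p-r,p+r]$,
$$\partial_z\Gamma(z,x')=\int_{z-r}^{z+r}K(z,z')\big(1_{\{z'<s(x')\}}-m(z')\big)\,dz'+o(1)$$
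as $\sigma\to0$. Lemma 1(b) and (8) then give, for small $\sigma$,
$$\partial_z\Gamma(z,x')\ge\tfrac13\qquad\text{if }|z-p|\le r\text{ and }z\le s(x').\tag{9}$$
Since $G(z)=\Gamma(z,z)$, this proves (ii).

We also need an estimate for the cell $b$, which may be far away. Put $\lambda=D(\alpha,x_b)$ and write
$$\Gamma(\alpha,x_b)-\Gamma(\alpha,\alpha)=\frac1n\sum_k\big\langle v(x_b)-v(\alpha),\ v(\alpha)-v(x_k)\big\rangle .$$
For $k\ne b$, the summand is the integral of $\pm K$ over two geodesics that leave $\alpha$ in opposite directions. We bound the contributions as follows, with constants independent of $\sigma$.

- The sign is positive when both points are within $r$ of $\alpha$. The other pairs of points are at least $r$ apart, and contribute at least $-C\lambda e^{-c/\sigma^2}$.
- By (8), at least 99% of the active cells have $s_k\le\alpha-2r$. For these, Lemma 1(c) bounds the positive part below by $c\min(\lambda,\sigma)\ge c'\sigma\lambda$.
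- The summand $k=b$ is at least $-C\lambda$, by Lemma 1(a).

Taking $\sigma$ small and then $N$ large, we obtain a constant $c_1>0$, depending on $\sigma$, such that
$$\Gamma(\alpha,x_b)-\Gamma(\alpha,\alpha)\ge c_1D(\alpha,x_b).\tag{10}$$

*Step 4: fine localization.* We claim that
$$\Gamma(x_a,x_b)-\Gamma(x_i,x_j)\ge c\,\big(\alpha-p+D(x_j,x_b)\big).$$
If $j=b$, move the first argument from $p$ to $\alpha$ and use (9). If $j\ne b$, then $s_j\le\alpha$. In that case, move the first argument from $p$ to $s_j$, then move both arguments from $s_j$ to $\alpha$, and finally apply (10). This proves the claim.

By (1), (2) and (5), $F$ equals $2\Gamma$ up to a constant and an error $O(\delta)$. Since $F(i,j)\ge F(a,b)$, we conclude that
$$\alpha-p+D(x_j,x_b)\le\xi_0:=C_2\delta,\tag{11}$$
for a large constant $C_2\ge2$.

Suppose that $D(\alpha,x_b)>\xi_0$. Then (11) forces $j=b$. By (10) and (ii),
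$$\Gamma(x_b,x_b)\ge\Gamma(\alpha,\alpha)+2c_1\xi_0\ge\Gamma(p,p)+2c_1\xi_0 .$$
If $C_2$ is large, it follows that $g_b>g_i$, so $b$ is removed. In all cases, therefore,
$$\text{after an inner step, every active cell has }s\le\alpha+\xi_0.\tag{12}$$

*Step 5: proof of (i).* Let $\alpha_t$ be the second largest active value of $s$ at the start of step $t$. It is nonincreasing in $t$.

Let $t$ be a sweeping step. By (11), $\alpha_t\le L-3\rho/2+\xi_0$. Steps that are not inner remove no cell of $[-\rho,L-\rho]$. For small $\delta_0$, there must therefore have been an earlier inner step. Let $t'<t$ be the last one.

By (11), the inner steps before $t$ removed only cells with $s\ge\alpha_{t'}-\xi_0$. The interval $[\alpha_{t'}-2\xi_0,\alpha_{t'}-\xi_0)$ lies in $[-\rho,L-\rho]$ and contains at least two cells. These cells are still active, so $\alpha_t\ge\alpha_{t'}-2\xi_0$. By (12) and (11), every cell active at step $t$ satisfies
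$$s\le\alpha_{t'}+\xi_0\le\alpha_t+3\xi_0\le p+4\xi_0 .$$
This is (i), with $\xi=4\xi_0$. ∎

**Proof of Lemma 3.** We may assume $\delta\ge N^{-2/3}$. Any two fixed disjoint arcs each contain a fixed fraction of the cells. For small $\varepsilon$, (4) therefore gives $\tau\ge\tau_0>0$, where $\tau_0$ depends only on $B$, $\beta$ and $A$.

Choose finitely many gates such that every geodesic longer than $\tau_0/2$ contains one, and apply Lemma 2 to each. A geodesic selected by peeling never contains a whole gate. Indeed, up to step $t^*$ it avoids the point $0$, and afterwards all active cells have $s\le\rho+\xi<L$.

Every selected pair thus has $D(x_i,x_j)\le\tau_0/2$. By (4) and the triangle inequality for $D$,
$$|\Lambda_i|\le D(x_i,x_j)+3\varepsilon/2<\tau$$
when $\varepsilon<\tau_0/3$.

Up to and including the selection at its first sibling step, a run of family-joining is the beginning of a run of peeling. The last inequality shows that such a step cannot occur. ∎

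**Proof of Lemma 4.** The map $V$ is smooth near the compact set $I\times\{0\}$. It suffices to show that its differential is injective at each point $(z,0)$.

Suppose that the differential vanishes on $(\lambda,u)$, and put $X=\sum u_aX_a$. The image of $(\lambda,u)$ is a compactly supported distribution of norm zero, so it is the zero distribution. Test it on smooth functions $\omega$ of position alone, supported in a small neighborhood of $o$ that excludes $z$. We obtain
$$\int_\gamma\Big(\langle\nabla\omega,X\rangle+\omega\,\langle dX\,\vec t,\vec t\rangle\Big)\,d\ell=0 .$$

Taking functions $\omega$ that vanish on $\gamma$, with arbitrary normal derivatives, shows that $X=a\,\vec t$ along $\gamma$ near $o$, for some function $a$. The integrand is then the derivative of $\omega a$ along $\gamma$. Hence $\omega(o)a(o)=0$ for every $\omega$, and $X(o)=0$.

By transversality, $u=0$. It follows that $\lambda\psi(z)=0$, so $\lambda=0$. ∎
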